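\documentclass[11pt]{llncs}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\begin{document}
\title{Memory of On-line Viterbi Decoding\\ and Diophantine Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
For a symmetric two-state hidden Markov model (HMM), the on-line Viterbi
algorithm of \v{S}r\'amek, Brejov\'a and Vina\v{r} decodes a random sequence
of length $n$ with a table of expected maximum length $\Theta(\log n)$. We ask
how many bits are needed by the best decoder that reads a random input and
writes a most probable path, both from left to right. For a fixed symmetric
HMM in which a change of state costs more than a mismatch, the answer is
$\Theta(\log\log n)$ with two states and $\Theta(\log n)$ with three or more.
Our main result is that infinitely many other orders occur. For every
$d\ge2$, we construct a three-state HMM with positive probabilities whose
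optimal expected maximum memory is $\Theta((\log n)^{1-1/d}\log\log n)$. This
follows from a formula that expresses the memory, for a family of three-state
HMMs, through Diophantine approximation of the cost of a state change by the
emission scores. The lower bounds hold even for randomized decoders that make
$n^{1-\varepsilon}$ passes over the input.
\end{abstract}

\section{Introduction}

A hidden Markov model (HMM) with $m$ states is given by initial probabilities,
transition probabilities $t_k(j)$ and emission probabilities $e_j(x)$. To
\emph{decode} a sequence of length $n$ is to find a state path that generates
it with the highest probability. This is how HMMs are used to segment genomes
and signals, and such inputs are often too long to be stored.

The Viterbi algorithm \cite{Forney} keeps, for every state $j$, a best path
that generates the prefix read so far and ends in $j$. We call this path the
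\emph{survivor} of $j$ and write $V(j)$ for its score (log-probability). The
survivors are represented by a table of $nm$ back pointers. Checkpointing
\cite{Grice} and divide-and-conquer methods \cite{Flash} shrink the table, but
they need to read the input again.

\v{S}r\'amek, Brejov\'a and Vina\v{r} \cite{SBV}, and independently Keibler et
al.\ \cite{Keibler}, proposed to output the common prefix of the survivors as
soon as it appears, and to keep only the \emph{pending} part of the table that
follows this \emph{coalescence point}. For symmetric two-state HMMs, the
expected maximum length of the table in this \emph{on-line Viterbi algorithm}
is $\Theta(\log n)$ \cite{SBV}, and experiments in the same paper suggest
similar behaviour for more states. Lember and Koloydenko \cite{LK2,LK}
constructed, for two-state HMMs and for a wide class of larger ones, words
called \emph{barriers} that cause coalescence in every context. A barrier
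immediately gives the upper bound $O(\log n)$.

These results measure how long the output must be delayed. They do not tell us
how much must be remembered during the delay. The lower bounds of Garg and
Pichkhadze \cite{Garg} also concern delay, which they trade against the quality
of the path. Memory with write-only output has been studied for transducers on
worst-case inputs \cite{Filiot}. We know of no earlier tight bound on the
expected memory of arbitrary decoders for a fixed HMM.

In this paper, we prove such bounds for fixed HMMs with positive probabilities,
on inputs that are i.i.d.\ with full support or are generated by an HMM with
positive probabilities. We start with the symmetric HMMs of \cite{SBV},
assuming that a change of state costs more than a mismatch. With two states,
the memory can be reduced exponentially, to $\log_2\log_2 n+O(1)$ bits, and no
further (Theorem~\ref{thm:two}). With three or more states, the order $\log n$
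cannot be improved, even with $n^{1-\varepsilon}$ passes
(Theorem~\ref{thm:sym}).

Our main result, Theorem~\ref{thm:main}, shows what lies between these cases.
It determines the optimal memory for a family of three-state HMMs, on all of
which the on-line Viterbi algorithm has a table of length $\Theta(\log n)$. As
one parameter crosses zero, the optimal memory jumps from $\Theta(\log\log n)$
to $\Theta(\log n)$. At zero, it depends on arithmetic properties of the
scores. Suitable scores from a number field of degree $d$ give
\[
\Theta\bigl((\log n)^{1-1/d}\log\log n\bigr).
\]
For one explicit HMM with rational probabilities, the upper exponent of
$\log n$ is $1-1/\mu$, where $\mu$ is the irrationality exponent of $\log_2 3$.
Finally, we show that for HMMs with commensurable scores, a barrier and a fixed
tie-breaking order, no intermediate growth occurs if a vanishing probability of
error is allowed (Theorem~\ref{thm:lattice}).

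\section{Streaming decoders}

Throughout the paper, the HMM is fixed, its alphabet is finite, and all its
probabilities are positive. The input is either i.i.d.\ with full support, or
generated by a fixed HMM with positive probabilities, which may be the one we
decode. In both cases there is a constant $\rho\in(0,1)$ such that, given the
hidden path of the source (if any), the symbols are independent and take each
value with probability at least $\rho$.

For a fixed word $R$, let $\Lambda_R$ be the length of the longest factor
(contiguous subword) of the input that does not contain $R$. Since
$\Pr(\Lambda_R\ge k|R|)\le n(1-\rho^{|R|})^k$, we have
\begin{equation}\label{eq:gap}
E[\Lambda_R]=O(\log n).
\end{equation}

A \emph{decoder} makes one or more left-to-right passes over the input. In
each step, it reads a symbol, updates a bit string called its \emph{memory},
and appends zero or more states to a write-only output. It is \emph{correct} on
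an input if the whole output is a most probable path. A step may depend on $n$,
the input position, the number of the pass, and a random string independent of
the input. We charge only for the memory carried between steps. In particular,
comparisons of real scores are free.

We say that an HMM has \emph{memory complexity} $\Theta(g(n))$ if both of the
following hold.
\begin{itemize}
\item Some deterministic one-pass decoder is correct on all inputs and has
expected maximum memory $O(g(n))$.
\item For every fixed $\varepsilon\in(0,1]$, every decoder that makes at most
$n^{1-\varepsilon}$ passes and is correct with probability at least $1/2$ has
expected maximum memory $\Omega(g(n))$.
\end{itemize}
Constants may depend on the HMM, the source and $\varepsilon$. We write $M(n)$
for the least expected maximum memory of a deterministic one-pass decoder that
is correct on all inputs.

\subsection{A general lower bound}

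Our lower bounds use words whose annotation is decided only by what follows
them. A set $U$ of words of equal length is a \emph{hard family} if there are
words $R,v_0,v_1$ with $|v_0|=|v_1|$, and paths $S_0(u)\ne S_1(u)$ for each
$u\in U$, with the following properties.
\begin{enumerate}
\item Wherever $Ruv_b$ occurs in an input, every correct output equals $S_b(u)$
on the positions of $u$.
\item Let $\pi(u)$ be the first position where $S_0(u)$ and $S_1(u)$ differ. For
$u\ne u'$, the paths $S_1(u)$ and $S_1(u')$ differ at or after position
$\min\{\pi(u),\pi(u')\}$.
\end{enumerate}
The second property holds if $S_1$ is injective and either $S_0$ is constant or
$\pi$ is always 1. The \emph{width} of the family is $|Ruv_0|$.

A decoder that has read $Ru$ must either guess $b$ or remember $u$. The next
lemma shows that additional passes do not help. The union bound over starting
configurations in its proof follows the method of Borodin and Cook \cite{BC}.

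\begin{lemma}\label{lem:lower}
Fix $\varepsilon\in(0,1]$, and let $U$ be a hard family of width
$w\le\frac{\varepsilon}{2}\log_{1/\rho}n$. For any decoder with
$p\le n^{1-\varepsilon}$ passes, the probability that it is correct and never
holds more than $\log_2|U|-10$ bits is $O(1/n)$.
\end{lemma}

\begin{proof}
There are at most $Q=2^{-9}|U|$ memory contents of the permitted length, and
$Q\le n$ because $|U|\rho^w\le1$. Fix the random string of the decoder and the
hidden path of the source. Cut the input into windows of length $w$. The
windows are independent, and each takes every value with probability at least
$n^{-\varepsilon/2}$. We can therefore generate each window as follows. With
probability $n^{-\varepsilon/2}$ it is \emph{planted}, which means that it equals
$Ruv_b$ for a uniformly random pair $(u,b)$. Otherwise it is drawn from the
residual distribution. By the Chernoff bound, at least $n^{1-2\varepsilon/3}$
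windows are planted, except with probability $O(1/n)$. Condition on such a set
of planted windows and on all symbols outside them.

In a correct execution, the passes write consecutive intervals of the output,
and fewer than $p$ windows are split between passes. For large $n$, some pass
thus writes at least $h=\lceil n^{\varepsilon/4}\rceil$ whole planted windows.
Fix the number of this pass, its initial memory, and the interval $I$ that it
writes. There are at most $pQn^2\le n^4$ choices.

For a fixed choice, simulate the pass from the chosen memory, and place its
output starting at the left end of $I$. Let $(u_j,b_j)$, $1\le j\le h$,
describe the first $h$ planted windows contained in $I$, and condition on all
other windows. The simulation \emph{succeeds} if it respects the memory bound,
writes exactly $|I|$ states, and writes $S_{b_j}(u_j)$ on $u_j$ for every $j$.
Window $j$ is \emph{early} if position $\pi(u_j)$ of $u_j$ has been written by
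the end of the step that reads the last symbol of $u_j$. Otherwise it is
\emph{late}. Every success falls into one of three cases.

\emph{At least $h/8$ windows are early.} In an early window, the state written
at $\pi(u_j)$ is right for at most one value of the fair bit $b_j$, which is
independent of everything read so far in the simulation. Revealing the windows
from left to right, we see that success in this case has probability at most
$2^{-h/8}$.

\emph{Fewer than $h/4$ of the bits $b_j$ equal 1.} By Hoeffding's inequality,
this has probability at most $\exp(-h/8)$.

\emph{There is a set $J$ of $\lceil h/8\rceil$ late windows with $b_j=1$.} Fix
$J$, all bits $b_j$, and all $u_j$ with $j\notin J$. We claim that among the
successful inputs in this case, the memory contents just after the words $u_j$,
$j\in J$, determine the input. Suppose that two different inputs give the same
contents, and let $u_j\ne u'_j$ be the last words in which they differ. After
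these words, the two simulations coincide. They write the same string, and this
string ends at the right end of $I$. Since window $j$ is late in both, the
string covers positions $\pi(u_j)$ and $\pi(u'_j)$ of that word and all later
positions. This contradicts the second property of a hard family. Summing over
$J$, success in this case has probability at most
$2^h(Q/|U|)^{h/8}=2^{-h/8}$.

The total over all choices is at most $3n^42^{-h/8}=O(1/n)$.\qed
\end{proof}

\subsection{HMMs with a uniform switching cost}

In our examples, the initial distribution is uniform, all self-transitions have
one probability, and all other transitions have a second, smaller probability.
Let $c>0$ be the logarithm of their ratio. Up to a term that does not depend on
the path, the score of a path is the sum of its emission scores minus $c$ for
each \emph{switch} (change of state). A state with the largest $V(j)$ is a
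\emph{leader}. If $V(j)>\max V-c$, then the only best predecessor of $j$ in the
next step is $j$ itself. If $V(j)<\max V-c$, its best predecessors are the
leaders.

\begin{lemma}\label{lem:force}
Suppose that symbol $x$ scores at least $g>0$ more in state $j$ than in any
other state, and let $Ng>2c$. Consider an occurrence of $x^N$ in the input.
\begin{enumerate}
\item[(a)] At its last position, $V(j)-V(k)>c$ for all $k\ne j$, and every most
probable path is in state $j$.
\item[(b)] If $V(j)>\max V-c$ at the position preceding the occurrence, then
every most probable path is in state $j$ at that position as well.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a path that ends in $k\ne j$ at the last position of $x^N$. If it visits
$j$ within $x^N$, then staying in $j$ from that visit on gains at least $c+g$.
Otherwise, replacing its last $N$ states by $j$ gains at least $Ng-c>c$. Thus
$j$ is the only leader and the only best predecessor of every state, which
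proves (a). While $j$ is its own best predecessor, reading $x$ does not increase
$\max V-V(j)$. In (b), state $j$ therefore remains its own only best
predecessor throughout $x^N$.\qed
\end{proof}

Below, $N$ always denotes a constant large enough for this lemma.

\section{Memory requirements of optimal decoders}

The \emph{symmetric HMM} of \cite{SBV} has a uniform switching cost and one
symbol for each state. We denote both states and symbols by $A,B,C,\dots$ Each
state emits its own symbol with one probability, and each other symbol with a
second, smaller probability. After rescaling, the score of a path is the number
of matches minus $\lambda$ times the number of switches. We assume that
$\lambda>1$. For two states, this is the condition $K\ge3$ on the parameter
$K=\lceil2\lambda\rceil$ of \cite{SBV}.

\subsection{Two-state HMMs}

In a symmetric two-state HMM, the back pointers between coalescence points run
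in parallel \cite{SBV}. The table can thus be replaced by a counter. This
simple observation extends to non-symmetric HMMs, and the counter cannot be
avoided.

\begin{theorem}\label{thm:two}
Every two-state HMM whose states have different emission distributions has
$M(n)=O(\log\log n)$. The symmetric two-state HMM with $\lambda>1$ has memory
complexity $\Theta(\log\log n)$, and $M(n)=\log_2\log_2n+O(1)$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $D=V(A)-V(B)$, and break ties in favour of $A$. The two
back pointers of a column merge, run in parallel, or cross. Parallel pointers
require $t_A(A)t_B(B)\ge t_A(B)t_B(A)$, and crossing pointers require the
reverse inequality. In case of equality, the rows of the transition matrix
agree and the pointers always merge. A given HMM thus has at most one kind of
non-merging column, and the pending table is determined by its length $\ell$.

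A parallel column changes $D$ to $D+\varphi(x)$, and a crossing column changes
it to $-D+\varphi(x)$, where $\varphi(x)$ is $\ln(e_A(x)/e_B(x))$ plus a
constant. The pointers merge whenever $D$ lies outside a fixed bounded
interval. Since $\varphi$ is not constant, some fixed word $R$ always causes a
merge: a long power of $x$ with $\varphi(x)\ne0$ in the parallel case, and a
long power of $xx'$ with $\varphi(x)\ne\varphi(x')$ in the crossing case. Hence
$\ell\le\Lambda_R+O(1)$. After the first symbol or a merge, $D$ has one of
finitely many values. Its later values are described by signed counts of
symbols, which take $O(\log(\ell+1))$ bits. Now apply (\ref{eq:gap}) and
Jensen's inequality. In the symmetric case, $D$ takes only finitely many values
altogether, so $\log_2\ell+O(1)$ bits suffice.

\emph{Lower bound.} Let $R=v_0=A^N$, $v_1=B^N$, and
\begin{equation}\label{eq:two}
u_r=A^{2(h-r)}B(BA)^r,\qquad 0\le r\le h.
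\end{equation}
At the first $B$ of $u_r$, state $B$ is entered from $A$. For the rest of $u_r$,
the difference $V(B)-V(A)$ alternates between $1-\lambda$ and $2-\lambda$. Both
values lie in $(-\lambda,\lambda)$, so each state is its own only best
predecessor. By Lemma~\ref{lem:force}, $S_0(u_r)=A^{2h+1}$ and
$S_1(u_r)=A^{2(h-r)}B^{2r+1}$. This is a hard family of size $h+1$ and width
$O(h)$. Lemma~\ref{lem:lower} with $h=\Theta(\log n)$ gives both lower
bounds.\qed
\end{proof}

\subsection{Symmetric multi-state HMMs}

With a third state, one survivor can stay constant while another one switches
back and forth. The decoder then has to remember where the switches were.

\begin{theorem}\label{thm:sym}
A symmetric HMM with $m\ge3$ states and $\lambda>1$ has memory complexity
$\Theta(\log n)$.
\end{theorem}

\begin{proof}
For the upper bound, store the input since the last occurrence of $C^N$, and
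use Lemma~\ref{lem:force} and (\ref{eq:gap}).

For the lower bound, let $R=C^N$. We build a word from \emph{legs} whose
\emph{targets} alternate between $A$ and $B$. Before a leg with target $Y$, the
following invariant holds: the leader is unique, $V(Y)<\max V-\lambda$, and
$\gamma=\max V-V(C)$ lies in $[0,1]$. It holds with $\gamma=0$ after $R$ and
after any further symbols $C$. The leg is
\[
Y^i(CY)^r,\qquad i=\lfloor\lambda-\gamma\rfloor+1,\quad r\ge\lambda+1 .
\]

Shift the scores so that $\max V=0$ before the leg. At the first symbol, $Y$ is
entered from the leader. During $Y^i$, the difference $V(Y)-V(C)$ rises from
$1-\lambda+\gamma$ to $\gamma'=i-\lambda+\gamma\in(0,1]$. Then it alternates
between $\gamma'-1$ and $\gamma'$. To justify this by induction, note that
$V(Y)$ and $V(C)$ exceed $-\lambda$ and differ by less than $\lambda$. The
other states get no matches, so each of their scores is at most $0$ or at most
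an earlier value of $\max\{V(Y),V(C)\}-\lambda$. Thus $Y$ and $C$ remain their
own only best predecessors.

At the end of the leg, $V(Y)=r+\gamma'-\gamma$ exceeds $\lambda$ and all earlier
values of $V(Y)$ and $V(C)$ in the leg. Hence $Y$ is the unique leader, and all
states except $Y$ and $C$ are more than $\lambda$ behind. The invariant holds
for the next target, with $\gamma'$ in place of $\gamma$.

Take $k$ legs, each with $r\in\{\lceil\lambda\rceil+1,\lceil\lambda\rceil+2\}$,
and pad the words on the left with $C$ to a common length $O(k)$. Let
$v_0=C^N$ and $v_1=Y^N$, where $Y$ is the last target. By
Lemma~\ref{lem:force}, $S_0(u)$ is constantly $C$, while $S_1(u)$ equals $C$ on
the padding and the target on each leg. The lengths of the legs determine all
$k$ choices, so we have a hard family of size $2^k$. Apply
Lemma~\ref{lem:lower} with $k=\Theta(\log n)$.\qed
\end{proof}

\subsection{Three-state HMMs with intermediate memory}

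We now consider HMMs with states $+1$, $0$ and $-1$, where the two nonzero
states are opposite exponential tilts of a background state. The parameters
are a vector $\alpha=(\alpha_1,\dots,\alpha_d)$ of positive reals with maximum
$\Delta$, a uniform switching cost $c\ge4\Delta$, and a real number
$\eta<\ln(Z/(2d))$, where $Z=2\sum_i\cosh\alpha_i$. This upper limit on $\eta$
lies strictly between $0$ and $\Delta$.

The alphabet is $\{a_1,\bar a_1,\dots,a_d,\bar a_d,\#\}$. Let $f(a_i)=\alpha_i$
and $f(\bar a_i)=-\alpha_i$, and extend $f$ additively to words without $\#$.
We write $a,\bar a$ for a pair of symbols with values $\Delta,-\Delta$. For
$x\ne\#$, the emission probabilities are
\[
e_{\pm1}(x)=q\exp(\pm f(x)),\qquad e_0(x)=q\exp(\eta).
\]
The remaining probability goes to $\#$. We choose $q<1/Z$ so close to $1/Z$ that
\[
e_0(\#)=1-2dq\exp(\eta)\;>\;\exp(2c)(1-qZ)=\exp(2c)\,e_{\pm1}(\#).
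\]
Denote this HMM by $H(\alpha,c,\eta)$. We may take the emission score of
$x\ne\#$ in state $s$ to be $sf(x)-\eta|s|$. Lemma~\ref{lem:force} applies to
$a$ and state $+1$, to $\bar a$ and state $-1$, and, already with $N=1$, to
$\#$ and state $0$.

The case $\eta=0$ is critical for the following reason. Suppose that one
survivor alternates between $+1$ and $-1$ while another stays in $0$. Each run
of the alternating path must earn more than $c$ to be worth its switches. If
the surpluses add up to more than $c$, however, the constant path does not
survive. Many switches can be pending only if the surpluses are tiny, and a
tiny surplus may require a long run. To quantify this, let
\begin{align*}
\delta(L)&=\min\{z\cdot\alpha-c:\ z\in\mathbb Z^d,\ \|z\|_1\le L,\
z\cdot\alpha>c\},\\
\kappa(\ell)&=\max\{k\in\mathbb Z,\ k\ge1:\ k\,\delta(\ell/k)\le c/2\},\\
\Phi(\ell)&=\kappa(\ell)\bigl(1+\ln(\ell/\kappa(\ell))\bigr),
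\end{align*}
where $\min\emptyset=\infty$ and $\ell\ge\ell_0=c/\Delta+1$. The function
$\delta$ is non-increasing, $\delta(\ell_0)\le\Delta$, and $\delta(4)=\infty$.
Hence $1\le\kappa(\ell)\le\ell/4$.

\begin{lemma}\label{lem:phi}
The function $\Phi$ is non-decreasing, $\Phi(\ell)\ge\ln\ell$, and
$\Phi(\nu\ell)\le2\nu\Phi(\ell)$ for every integer $\nu\ge1$.
\end{lemma}

\begin{proof}
The first two claims hold because $\kappa$ is non-decreasing and
$x(1+\ln(\ell/x))$ increases with $x$ on $(0,\ell]$. Let $k=\kappa(\nu\ell)$ and
$k'=\lfloor k/\nu\rfloor$. If $k'\ge1$, then
$k'\delta(\ell/k')\le k\delta(\nu\ell/k)\le c/2$. Hence $k'\le\kappa(\ell)$ and
$k\le2\nu\kappa(\ell)\le\nu\ell$. The same monotonicity now gives the third
claim.\qed
\end{proof}

For the upper bound, we run the Viterbi algorithm so that, among paths of equal
score, it prefers those with fewer switches. This is the usual recurrence on
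lexicographically ordered pairs. The remaining ties are broken in a fixed
order.

\begin{lemma}\label{lem:switches}
Suppose that the last symbol read is not $\#$, and that at most $\ell$ symbols
have been read since the last $\#$ or the start, where $\ell\ge\ell_0$. Then the
pending part of every survivor has $O(1)$ switches if $\eta<0$, and
$O(\kappa(\ell))$ switches if $\eta=0$.
\end{lemma}

\begin{proof}
All survivors pass through state $0$ at the last $\#$, so the pending positions
contain no $\#$.

First, a path of maximum score for its final state has no run of zeros that
lies between two nonzero states and covers a word $w$ without $\#$. Indeed, if
$f(w)\ne0$, we can replace the zeros by the sign of $f(w)$. If $f(w)=0$, we can
replace them by a neighbouring state and save a switch. Since $\eta\le0$, the
score increases in both cases. Thus the pending positions at which a survivor
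is nonzero form an interval.

Let $S$ be a survivor. Some survivor $S'$ differs from $S$ at the first pending
position. Since survivors form a tree, $S$ and $S'$ differ at all pending
positions. Cut these positions into at most five intervals, on each of which
each of the two paths is either always zero or never zero. It suffices to bound
the number of switches of $S$ inside one interval on which $S$ is never zero.

If $S'$ is never zero there either, then $S'=-S$. A switch would then require
both $V(+1)-c\ge V(-1)$ and $V(-1)-c\ge V(+1)$, which is impossible.

Now let $S'$ be zero on the interval, and let $S$ have $k+1\ge2$ switches inside
it. They enclose $k$ runs. Let the $r$-th run have state $s_r$ and cover a word
$w_r$ of length $L_r$, and put $h_r=s_rf(w_r)$. Reversing the sign of this run
removes two switches and changes the score by $2c-2h_r$. By our preference for
fewer switches, $h_r>c$, and so $h_r-c\ge\delta(L_r)$. On the other hand,
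copying all $k$ runs into $S'$ changes its score by
$\sum_r(h_r-\eta L_r)-(k+1)c$, which cannot be positive. Therefore
\begin{equation}
\sum_{r=1}^k\bigl(\delta(L_r)+|\eta|L_r\bigr)\le c .
\end{equation}
If $\eta<0$, this gives $k\le c/|\eta|$. Let $\eta=0$. At least $k/2$ runs have
$L_r\le2\ell/k$, so $\delta(2\ell/k)\le2c/k$. If $k'=\lfloor k/4\rfloor\ge1$,
then $k'\delta(\ell/k')\le c/2$. Hence $k\le4\kappa(\ell)+3$.\qed
\end{proof}

For the lower bound, we need words that create many pending switches. Let
$\eta\ge0$ and $G(w)=f(w)-\eta|w|$. On a word $w$ without $\#$, state $+1$ earns
$G(w)$, and state $-1$ earns $-f(w)-\eta|w|\le-G(w)$. We call $w$ a \emph{ramp}
if the values of $G$ on its nonempty prefixes first stay in $(0,2\Delta]$, and
then strictly increase to a final value above $2\Delta$. Every nonempty prefix
and every nonempty suffix of a ramp has $G>0$, and every factor has
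$G\ge-2\Delta\ge-c/2$.

We shift the scores so that $V(0)=0$. They are \emph{ready for $s$ at level
$y$}, where $s=\pm1$ and $0\le y\le c/2$, if the leader is unique, its score is
$y$, and $V(s)<y-c$. After $\#$, the scores are ready for both signs at level 0.

\begin{lemma}\label{lem:ramp}
Let $\eta\ge0$, and let the scores be ready for $+1$ at level $y$. Let $w$ be a
ramp such that $f(w)>c$ and $y'=y-c+G(w)$ lies in $(0,c/2]$. While $w$ is read,
the only best predecessor of $0$ is $0$. The only best predecessor of $+1$ is
the old leader at the first symbol, and $+1$ afterwards. After $w$, the scores
are ready for $-1$ at level $y'$, with leader $+1$.
\end{lemma}

\begin{proof}
We show by induction that after each nonempty prefix $w'$ of $w$,
\[
V(0)=0,\qquad V(+1)=y-c+G(w')\in(y-c,y'],\qquad V(-1)\le y .
\]
All earlier scores are at most $c/2$, so $0$ is its own only best predecessor.
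At the first symbol, $+1$ is entered from the leader, because the scores are
ready. Later, its own score exceeds $y-c$, while a switch from another state
offers at most $y-c$. A path that is in $-1$ on all of $w'$ has score at most
$y-G(w')<y$. A path that enters $-1$ later and stays there has score at most
$c/2-c+c/2=0$. This completes the induction.

It remains to show that $V(-1)<y'-c$ after $w$. A path that is in $-1$ on all of
$w$ has score at most
\[
y-f(w)-\eta|w|=y'+c-2f(w)<y'-c .
\]
Any other path ending in $-1$ has its last run on a proper nonempty suffix
$w''$ of $w$. If this run is entered from $+1$, the score is at most
$y'-c-2G(w'')$. If it is entered from $0$, the score is at most $-c-G(w'')$.
Both are smaller than $y'-c$.\qed
\end{proof}

By symmetry, the lemma also holds with the signs of the states exchanged, if we
read the \emph{mirrored} ramp, in which each $a_i$ is exchanged with
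$\bar a_i$. We can now determine the memory complexity for all values of the
parameters.

\begin{theorem}\label{thm:main}
The memory complexity of $H(\alpha,c,\eta)$ is
\[
\Theta(\log\log n)\ \text{ if }\eta<0,\qquad
\Theta(\Phi(\ln n))\ \text{ if }\eta=0,\qquad
\Theta(\log n)\ \text{ if }\eta>0 .
\]
In all three cases, the table of the on-line Viterbi algorithm has expected
maximum length $\Theta(\log n)$.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Let $\ell=\max\{\Lambda_\#,\ell_0\}$. For $\eta>0$, it
suffices to store the input since the last $\#$. For $\eta\le0$, we run the
on-line Viterbi algorithm with the above tie-breaking, and at each $\#$ we
output the rest of the survivor of state $0$. Relative to the last $\#$, each
score is an integer combination of $\alpha_1,\dots,\alpha_d,\eta,c$ with
coefficients of absolute value at most $\ell$. We store these coefficients,
which include the number of switches, in $O(\log\ell)$ bits.

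We store the pending part of each survivor as a list of runs. A run of length
$L$ takes $O(1+\log L)$ bits in a self-delimiting code. By concavity, $k$ runs
take $O(k(1+\ln(\ell/k)))$ bits. By Lemma~\ref{lem:switches}, the maximum memory
is $O(\log\ell)$ for $\eta<0$ and $O(\Phi(\ell))$ for $\eta=0$.
Lemma~\ref{lem:phi} gives $\Phi(\ell)\le2\lceil\ell/\ln n\rceil\Phi(\ln n)$.
The bounds on the expectation now follow from (\ref{eq:gap}).

\emph{Lower bound for $\eta<0$.} Use the family (\ref{eq:two}), with $a,\bar a$
in place of $A,B$. By Lemma~\ref{lem:force}, a most probable path has
prescribed nonzero states at the ends of $R$ and $v_b$. By the first exchange
argument in the proof of Lemma~\ref{lem:switches}, it avoids $0$ between them.
There it is an optimal path, with the same endpoints, of the symmetric two-state
HMM with $\lambda=c/(2\Delta)\ge2$. The family is thus still hard, and
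Lemma~\ref{lem:lower} gives $\Omega(\log\log n)$.

\emph{Hard families for $\eta\ge0$.} Let $R=\#$. Each word $u$ consists of
padding by $\#$, followed by $k$ ramps, every second one mirrored, such that
Lemma~\ref{lem:ramp} applies to each in turn. Let $v_0=\#^N$. Let $v_1=a^N$ if
$k$ is odd, and $v_1=\bar a^N$ if $k$ is even. By Lemmas~\ref{lem:force}
and~\ref{lem:ramp}, $S_0(u)$ is constantly $0$, while $S_1(u)$ is $0$ on the
padding and alternately $+1$ and $-1$ on the ramps. Any set of such words with a
common length, a common $k$, and distinct sequences of ramp lengths is therefore
a hard family.

\emph{Lower bound for $\eta=0$.} Let $\ell\ge\ell_0$ now be an integer, let
$k=\kappa(\ell)$, and let $z$ attain the minimum $\delta=\delta(\ell/k)$. For an
integer $r\ge0$, form a multiset with $|z_i|$ copies of $a_i$ or $\bar a_i$,
according to the sign of $z_i$, together with $r$ copies of $a$ and $r+2$ copies
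of $\bar a$. Its total value is $c+\delta-2\Delta>0$.

Order the multiset as follows. As long as negative symbols remain, take a
negative symbol if the running sum is positive, and a positive symbol otherwise.
The latter is available because the total is positive. In this phase, the sum
stays in $(-\Delta,\Delta]$. Then append the remaining positive symbols, and add
one more $a$ at each end. The result is a ramp $w_r$ with
\[
f(w_r)=c+\delta,\qquad |w_r|=\|z\|_1+2r+4 .
\]

Each such ramp raises the level by $\delta$. Since $k\delta\le c/2$, we can use
any $k$ of them in succession. Take all sequences $w_{r_1},\dots,w_{r_k}$ with
$r_1+\dots+r_k\le\ell$. Their total length is at most $\ell+2\ell+4k\le4\ell$.
After padding, we obtain a hard family $U$ of width $4\ell+O(1)$ with
\[
\ln|U|=\ln\binom{\ell+k}{k}\ge k\ln(\ell/k)\ge\Phi(\ell)/2,
\]
where we used $\ell/k\ge4$. Lemma~\ref{lem:lower} applies with some
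$\ell=\Theta(\log n)$, and $\Phi(\ell)=\Omega(\Phi(\ln n))$ by
Lemma~\ref{lem:phi}.

\emph{Lower bound for $\eta>0$.} At level $y$, we build a ramp from $a$ and
$\bar a$, which change $G$ by $\Delta-\eta>0$ and by $-(\Delta+\eta)$,
respectively. For the first $T$ symbols, where $T\ge c/\eta$, take $a$ if the
current value of $G$ is at most $\Delta+\eta$, and $\bar a$ otherwise. This keeps
$G$ in $(0,2\Delta]$. Then append $a$ until $G>c-y$. Since $c-y\ge2\Delta$, the
result $w$ is a ramp. It satisfies $y'\in(0,\Delta]$ and
$f(w)=G(w)+\eta|w|>c$, so Lemma~\ref{lem:ramp} applies.

The second phase has between $1$ and $T'=\lfloor c/(\Delta-\eta)\rfloor+1$
symbols. Hence the choices $T=\lceil c/\eta\rceil$ and
$T=\lceil c/\eta\rceil+T'$ give ramps of different, bounded lengths. With $k$
ramps, we get a hard family of size $2^k$ and width $O(k)$, and
Lemma~\ref{lem:lower} gives $\Omega(\log n)$.

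\emph{Table length.} The table has length at most $\Lambda_\#+O(1)$. Conversely,
take the above families for $\varepsilon=1$. Each contains a word $u$ for which
$S_0(u)$ and $S_1(u)$ differ in $\Omega(\log n)$ positions. With probability
$1-o(1)$, the word $Ruv_0$ occurs in the input, and all these positions are
pending at the end of $u$.\qed
\end{proof}

\subsection{Arithmetic of the scores}

To evaluate $\Phi$, suppose that $c=z_0\cdot\alpha$ for an integer vector $z_0$.
Let $\psi(L)$ be the smallest positive value of $z\cdot\alpha$ over integer
vectors with $\|z\|_1\le L$. Then
\begin{equation}\label{eq:psi}
\psi(L+\|z_0\|_1)\le\delta(L)\le\psi(L-\|z_0\|_1).
\end{equation}
If the $\alpha_i$ are linearly independent over the rationals, then the values
$z\cdot\alpha$ with $0\le z_i\le L/d$ are distinct and lie in $[0,\Delta L]$. By
the pigeonhole principle,
\begin{equation}\label{eq:dirichlet}
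\psi(L)=O(L^{1-d}).
\end{equation}

\begin{corollary}\label{cor:alg}
Let $d\ge2$ and $\alpha_i=2^{(i-1)/d}$. The HMM $H(\alpha,8,0)$, which has three
states and $2d+1$ symbols, has memory complexity
$\Theta((\log n)^{1-1/d}\log\log n)$.
\end{corollary}

\begin{proof}
We have $c=8\alpha_1\ge4\Delta$. Since $x^d-2$ is irreducible, $z\cdot\alpha$ is a
nonzero algebraic integer of the field $\mathbb Q(2^{1/d})$ for every integer
vector $z\ne0$. The product of its $d$ conjugates is a nonzero integer, and each
conjugate has modulus at most $2\|z\|_1$. This gives Liouville's bound
$\psi(L)\ge(2L)^{1-d}$. Together with (\ref{eq:psi}) and (\ref{eq:dirichlet}), we
get $\delta(L)=\Theta(L^{1-d})$ wherever $\delta$ is finite. In that range,
$k\delta(\ell/k)=\Theta(k^d/\ell^{d-1})$. Hence
$\kappa(\ell)=\Theta(\ell^{1-1/d})$ and
$\Phi(\ell)=\Theta(\ell^{1-1/d}\log\ell)$.\qed
\end{proof}

Five symbols already give a continuum of growth rates. Recall that the
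\emph{irrationality exponent} of an irrational number $\xi$ is the supremum of
all $\mu$ for which $|\xi-i/j|<j^{-\mu}$ has infinitely many solutions in
integers $i$ and $j\ge1$. It takes every value in $[2,\infty]$, and it equals 2
for almost all $\xi$.

\begin{corollary}\label{cor:mu}
Consider $H(\alpha,4\Delta,0)$ with $d=2$, and let $\xi=\alpha_2/\alpha_1$. If
$\xi$ is rational, the memory complexity is $\Theta(\log\log n)$. If $\xi$ is
irrational with irrationality exponent $\mu$, then
\[
M(n)=\Omega\bigl(\sqrt{\log n}\,\log\log n\bigr)
\qquad\text{and}\qquad
\limsup_{n\to\infty}\frac{\ln M(n)}{\ln\ln n}=1-\frac1\mu .
\]
\end{corollary}

\begin{proof}
For rational $\xi$, the function $\delta$ is bounded away from zero, so $\kappa$
is bounded. For irrational $\xi$, (\ref{eq:psi}) and (\ref{eq:dirichlet}) give
$\kappa(\ell)=\Omega(\sqrt\ell)$, and hence
$\Phi(\ell)=\Omega(\sqrt\ell\log\ell)$.

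By (\ref{eq:psi}) and the definition of $\mu$, we have
$\limsup_{L\to\infty}\ln(1/\delta(L))/\ln L=\mu-1$. If $\tau>\mu-1$, then
$\delta(L)=\Omega(L^{-\tau})$, and so $\kappa(\ell)=O(\ell^{\tau/(1+\tau)})$. If
$0<\tau<\mu-1$, then $\delta(L)\le L^{-\tau}$ for arbitrarily large $L$. For such
$L$, put $k=\lfloor cL^\tau/2\rfloor$, $\ell=kL$ and $n=\lceil\exp(\ell)\rceil$.
Then $\kappa(\ln n)\ge k=\Omega((\ln n)^{\tau/(1+\tau)})$. Since
$\kappa(\ell)\le\Phi(\ell)\le\kappa(\ell)(1+\ln\ell)$, the claim follows from
Theorem~\ref{thm:main}.\qed
\end{proof}

Intermediate growth does not require irrational probabilities. Let each
self-transition have probability $81/83$ and each other transition $1/83$, and
let the emission probabilities be the following multiples of $1/35001$:
\[
\begin{array}{c|rrrrr}
\text{state}&a_1&\bar a_1&a_2&\bar a_2&\#\\\hline
+1&\ 12000&3000&\ 18000&2000&1\\
0&6000&6000&6000&6000&\ 11001\\
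-1&3000&\ 12000&2000&\ 18000&1
\end{array}
\]
This is $H((\ln2,\ln3),4\ln3,0)$, since $11001>81^2$. Here $\xi=\log_23$, whose
irrationality exponent is finite by Baker's theory of linear forms in logarithms
(see \cite{Bugeaud}). The optimal memory for this HMM is therefore
$\Omega(\sqrt{\log n}\log\log n)$ and $O((\log n)^\theta)$ for some $\theta<1$. It
is $(\log n)^{1/2+o(1)}$ if and only if the irrationality exponent of $\log_23$
is 2.

\subsection{HMMs with commensurable scores}

Our examples of intermediate growth all have scores with irrational ratios. We
close with a partial converse. The scores of an HMM are \emph{commensurable} if
all differences $\ln t_k(j)-\ln t_{k'}(j')$ and $\ln e_j(x)-\ln e_{j'}(x)$ are
integer multiples of one real number. In this subsection only, ties are broken
by a fixed order of the states, and a decoder is correct only if it outputs the
resulting Viterbi path. Lemma~\ref{lem:lower} and its proof apply unchanged to
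this notion of correctness. A \emph{barrier} is a word $R$, with a marked
position and a state, such that after any input ending in $R$, all survivors
pass through this state at this position.

The proof below uses the classical fact that a regular language grows either
polynomially or exponentially \cite{Szilard}. The same fact yields space gaps
for sliding-window algorithms \cite{Ganardi}.

\begin{theorem}\label{thm:lattice}
Consider an HMM with any number of states, commensurable scores, fixed
tie-breaking and a barrier. Either its memory complexity is $\Theta(\log n)$, or
some one-pass decoder with expected maximum memory $O(\log\log n)$ is correct
with probability $1-o(1)$.
\end{theorem}

\begin{proof}
Normalize score vectors to have maximum zero. The vector after the barrier $R$
does not depend on the earlier input. Thus $O(\log n)$ bits always suffice: we
store the input since the start of the last barrier. Only finitely many vectors
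can occur after the first barrier, because their entries are bounded by
positivity and lie in a lattice. Call a state $j$ \emph{live} for such a vector
$V$ if some continuation of the input makes all survivors pass through $j$ at
the current position. The back pointer of a live state leads to a live state.

Form a finite graph on the triples $(V,j,j')$, where $j\ne j'$ are live for $V$.
There is an edge from $(V,j,j')$ to $(V',k,k')$ for each symbol that takes $V$ to
$V'$ with back pointers from $k$ to $j$ and from $k'$ to $j'$. The \emph{label} of
a walk is the sequence of the middle components of its vertices.

Suppose that some vertex $(V,j,j')$ has two closed walks of equal length with
different labels, and let $w_0,w_1$ be their input words. Extend $R$ to a word
that leads to $V$. Let $v_1$ and $v_0$ be continuations that witness that $j$ and
$j'$ are live, padded to equal length. For $u\in\{w_0,w_1\}^h$, the path $S_1(u)$
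determines $u$ and differs from $S_0(u)$ at every position. This is a hard family
of size $2^h$ and width $O(h)$, so Lemma~\ref{lem:lower} gives $\Omega(\log n)$.

Now suppose that there is no such vertex. Consider two walks of equal length
that start at the same vertex and stay in its strongly connected component. They
have the same label, since we can close both and repeat them to a common length.
The label of any walk is therefore determined by its length and by the times and
vertices at which it enters each component. Hence there are only $\ell^{O(1)}$
labels of length at most $\ell$, for $\ell\ge2$.

In this case, the decoder stores the input verbatim up to the first barrier,
which takes $O(1)$ bits in expectation. From then on, it keeps $V$ and the
survivors of the live states only, and it outputs their common prefix. Each
pending part differs everywhere from some other pending part. Apart from at most
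$|R|$ initial states, it is thus a label of length at most $\Lambda_R+O(1)$, and
it can be stored in $O(\log(\Lambda_R+2))$ bits. The last
$\lceil\ln\ln n\rceil$ symbols are again stored verbatim, together with the
vector $V$ that precedes them. With probability $1-o(1)$ they contain $R$. The
traceback through them then ends in a live state, whose survivor is available.
By (\ref{eq:gap}), the expected maximum memory is $O(\log\log n)$.\qed
\end{proof}

\section{Conclusion}

We have shown that the length of the on-line Viterbi table does not determine
the memory needed for decoding. Among three-state HMMs whose tables all have
expected maximum length $\Theta(\log n)$, the optimal number of bits can be
$\Theta(\log\log n)$, $\Theta(\log n)$, or $\Theta((\log n)^{1-1/d}\log\log n)$
for any $d\ge2$. Where savings are possible in this family, the optimum is
reached by two small changes to the algorithm of \cite{SBV}: preferring paths
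with fewer switches, and storing survivors as lists of runs. For symmetric HMMs
with at least three states and $\lambda>1$, no decoder improves the dependence on
$n$, even with $n^{1-\varepsilon}$ passes.

Several questions remain. Our constants depend on the HMM, and we have not
determined their optimal dependence on $m$ and $\lambda$. Our intermediate
examples need the exact relation $\eta=0$. Can intermediate growth persist on an
open set of HMMs? Finally, Corollary~\ref{cor:mu} shows a gap between
$\log\log n$ and $\sqrt{\log n}\log\log n$ within one family. Does such a gap
hold for all three-state HMMs with positive probabilities and a barrier?

\end{document}
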